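# The Limits of $k$-Nearest Neighbor Imputation under the Response Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A hot deck should take donors close to their recipients, and it should give unbiased totals when the response model is correct. This paper determines how far these aims are compatible for a fixed sample of $n$ units with $Q$ auxiliary variables, independent response, and an arbitrary bounded variable of interest. Let $\tau_Q$ be the strict kissing number of $\mathbb R^Q$. Assume equal weights, a fixed uniform response rate, and $k+\tau_Q$ at most a small multiple of $n$. If donors must be among the $k$ nearest respondents, the best worst-case root mean square error of the imputed mean is of order $n^{-1/2}+\tau_Q/(k+\tau_Q)$. Balanced $k$-nearest neighbor imputation does not attain this rate: it can be inconsistent when $k\to\infty$ and $k/n\to0$.

For fixed $Q$, a single sequential hot deck attains the optimal order $1/k$ of the trade-off for all $k$ at once. Its guarantees extend to unequal weights and known unequal response probabilities. It rests on a geometric result. Any $n$ points of $\mathbb R^Q$ have an order that, for every $k\le n$, splits into at most $C^Qn/k$ blocks in which each point has all later points among its $k$ nearest neighbors.

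## 1 Introduction

Hot-deck imputation fills each missing item with a value reported by another unit of the survey (Andridge and Little, 2010). It is usually justified in one of two ways. An imputation model describes the variable of interest. A response model describes who responds, and leaves the variable of interest arbitrary.

Hasler and Tillé (2015) proposed balanced $k$-nearest neighbor imputation (b$k$NNI), which draws each donor among the $k$ nearest respondents with calibrated probabilities. They give three sufficient conditions for unbiasedness: a linear model, a response model, and a neighborhood principle. The second condition (their Property 2) requires the true response probabilities to coincide with quantities computed from the imputation probabilities. They leave open whether donors confined to neighborhoods can deliver this protection.

The theory of nearest neighbor imputation and matching mostly takes the auxiliary variables to be random draws and relies on smoothness (Chen and Shao, 2000; Abadie and Imbens, 2006; Lin, Ding and Han, 2023). In that framework, Viel, Truquet and Yamane (2025), Jin (2026) and Liu, Li and Wu (2026) quantify the bias. Wang and Zubizarreta (2019) and Holzmann and Meister (2024) make it negligible by balancing or by local polynomial fits. For fixed populations, Zhang et al. (2026) obtain design-unbiased nearest neighbor predictors through an out-of-bag correction, so the predictions need not be donor values. These results do not say how much bias is forced by taking donors nearby when nothing is assumed about the variable of interest.

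This paper answers that question. First, a lower bound is proved for every hot deck: in the worst case, the bias of the mean and the expected share of donors outside the $k$ nearest respondents add up to at least order $\tau_Q/(k+\tau_Q)$. Second, a method is given that attains this bound with constants free of $Q$. Both results concern equal weights and uniform nonresponse, where b$k$NNI can have a bias of constant order. Third, a way of sorting the file is constructed for which the sequential hot deck attains the order $1/k$ for every $k$ simultaneously, when $Q$ is fixed.

To my knowledge, the sorting result is new as a statement about point sets. The locality-sensitive orderings of Chan, Har-Peled and Jones (2018) use several orders and control distances, whereas one order controls neighbor ranks here. Balogh et al. (2009) find Hamilton cycles in nearest neighbor graphs of random points.

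Section 2 fixes the notation, and Section 3 gives the lower bounds. Section 4 describes the methods, whose properties are stated in Section 5. Section 6 concludes. The proofs are collected in the Appendix.

## 2 Notation and concepts of nonresponse

A sample $S$ of $n\ge2$ units from a population of size $N$ is held fixed. Unit $i$ has a weight $d_i>0$, a vector $x_i\in\mathbb R^Q$ of nonconstant auxiliary variables, and a fixed value $y_i\in[0,1]$. Indicator variables are allowed, so the results cover the distribution function at any given point.

Distances are Euclidean. After a linear change of coordinates, this includes the Mahalanobis distance computed from $S$. Pairwise distances are assumed positive and distinct, ties being broken by a small perturbation chosen independently of the response.

The response indicators $r_i$ are independent, with $\Pr(r_i=1)=\theta_i>0$. They divide $S$ into the $n_r$ respondents $S_r$ and the nonrespondents $S_m$. Put
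$$
D=\max_i d_i,\qquad F=\max_i d_i\frac{1-\theta_i}{\theta_i},
$$
and assume $F>0$. The *uniform case* is $d_i=1$ and $\theta_i=\theta\in(0,1)$, where $F=(1-\theta)/\theta$.

Let $\mathrm{knn}(j)$ be the set of the $k$ respondents nearest to $j$, and $\mathrm{near}_k(j)$ the set of the $k$ other sampled units nearest to $j$. If fewer are available, all are taken. For $j\in S_m$, every respondent in $\mathrm{near}_k(j)$ belongs to $\mathrm{knn}(j)$.

A *hot deck* is any rule, possibly random, that gives each $j\in S_m$ a donor in $S_r$ without using the missing values. The donor's value is $y_j^*$, and the probability that the donor is $i$ is $\psi_{ij}$. If nobody responds, set $y_j^*=0$. Write
$$
\widehat Y=\sum_{i\in S}d_iy_i,\qquad \widehat Y_I=\sum_{i\in S_r}d_iy_i+\sum_{j\in S_m}d_jy_j^*,
$$
and define $\widehat X$ and $\widehat X_I$ in the same way. The expectation $\mathrm E$ is over response and imputation, and $\mathrm E_I$ is over imputation alone. The root mean square error is $\mathrm{RMSE}=\{\mathrm E(\widehat Y_I-\widehat Y)^2\}^{1/2}$.

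Let $H_k$ be the total weight of the recipients $j$ that have a donor outside $\mathrm{knn}(j)$. A hot deck is *$k$-local* if $H_k$ is always zero.

Finally, the *strict kissing number* $\tau=\tau_Q$ is the largest number of unit vectors of $\mathbb R^Q$ whose pairwise angles all exceed $60^\circ$. One has $\tau_1=2$, $\tau_2=5$, $\tau_3=12$ and $\tau_Q\ge Q+1$. The growth in $Q$ is exponential (see Conway and Sloane, 1999, Chapter 1).

## 3 Limits of local hot-deck imputation methods

### 3.1 A lower bound for all methods

**Property 1.** *Consider the uniform case. For every $n$, $Q$ and $\theta$ there is a sample with the following property. For each $k$ with $26(k+\tau)\le\theta n$, there is a variable $y\in\{0,1\}^n$ for which every hot deck satisfies*
$$
\mathrm E(\widehat Y_I-\widehat Y)+\mathrm E(H_k)\ \ge\ \frac{(1-\theta)\,n}{208}\cdot\frac{\tau}{k+\tau}. \tag{1}
$$

Thus a $k$-local method must be biased, and an unbiased method must use distant donors. This holds even if $\theta$ is known, and whatever balancing is applied.

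The sample consists of tight cores surrounded by $\tau$ small groups. A group with no respondent must take its donors from the core, while the core almost never takes a donor in return. Nesting this arrangement makes one sample work for all $k$.

### 3.2 Example: balanced $k$-nearest neighbor imputation

Every normalized iterate of Algorithm 1 of Hasler and Tillé (2015) has the form
$$
\psi_{ij}=\frac{\exp(\lambda^\top x_i)}{\sum_{l\in\mathrm{knn}(j)}\exp(\lambda^\top x_l)},\qquad i\in\mathrm{knn}(j). \tag{2}
$$
Their algorithm seeks $\lambda$ such that
$$
\mathrm E_I(\widehat X_I)=\widehat X. \tag{3}
$$
The choice $\lambda=0$ is ordinary random $k$-nearest neighbor imputation.

**Property 2.** *Consider the uniform case with $Q=1$ and $\theta$ fixed. Let $k\to\infty$ and $k/n\to0$. There are samples and variables $y\in\{0,1\}^n$ such that every hot deck of the form (2), with $\lambda$ any function of the data, satisfies*
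$$
\liminf\ n^{-1}\,\mathrm E(\widehat Y_I-\widehat Y)\ \ge\ (1-\theta)/12 .
$$
*If also $k/\log n\to\infty$, then (3) has a solution $\lambda$ with probability tending to one.*

The imputed mean is therefore inconsistent although the data are missing completely at random. This does not contradict the consistency result of Hasler and Tillé, which assumes the linear model.

## 4 Ordered hot-deck imputation method

### 4.1 Aim of the method

In the uniform case, a hot deck that takes the next respondent in a circular file is unbiased by symmetry, however the file is sorted. The difficulty is to sort it so that the next respondent is a near neighbor.

Sorting by value fails even when $Q=1$. Take the points $\pm3^i$, slightly perturbed. Half of the steps lead away from the origin, and each of these passes over all the points of smaller absolute value, which are closer. The order below moves toward concentrations of points along narrow threads.

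### 4.2 Obtaining the order

Let $P=\{x_i:i\in S\}$, translated so that it lies in one dyadic cube. Cubes are half-open. The center of a cube $W$ is $c_W$ and its *diameter* is $|W|$. Balls $B(x,t)$ are closed. For $u\in P$, let $\rho_k(u)$ be the smallest $t$ such that $B(u,t)$ contains at least $k$ points of $P$.

**Algorithm 1: procedure to sort the sample**

- *Seniority.* For each power of two $k\le n$, scan $P$ by increasing $\rho_k$. Keep $u$ if $B(u,\rho_k(u))$ is disjoint from the balls already kept for this $k$. Let $Z_k$ be the set of points kept for some power of two $k'\ge k$. Rank $P$ by seniority so that each $Z_k$ is an initial segment.
- *Recursion.* Start from a dyadic cube containing $P$. Sort a cube $W$ that contains at least two points as follows.
  1. The *pivot* $z$ is the most senior point of $P\cap B(c_W,3|W|)$.
  2. The *children* are the maximal dyadic subcubes $V$ of $W$ with $\|c_V-z\|>5|V|$. They partition $W\setminus\{z\}$. Discard those that miss $P$.
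  3. The *type* of a child $V$ is $(c_V-c_{V_z})/|V|$, where $V_z$ is the dyadic cube of the same size that contains $z$. The children of one type, listed by decreasing size, form a *thread*. If $z\in W$, then $\{z\}$ is one more thread.
  4. List the threads one after another, and sort each child recursively.

Diameters are at least halved at each step, so the recursion stops. The order depends neither on $k$ nor on the response.

**Proposition.** *There is an absolute constant $C$ such that the following holds for every $Q$ and every sample. For each $k\le n$, the order given by Algorithm 1 can be cut into at most $C^Qn/k$ blocks of consecutive units such that $i\in\mathrm{near}_k(j)$ whenever $j$ precedes $i$ in the same block.*

**Remark 1.** The factor $n/k$ and the exponential growth in $Q$ are both unavoidable. Take widely separated copies of a tight core of $k+1$ points, each surrounded by $\tau$ single points at unit distance in strict kissing directions. No outer point belongs to any set $\mathrm{near}_k(j)$, so each must start a block. Every order then needs at least $\tau n/(k+\tau+1)$ blocks.

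### 4.3 Selection of the donors

Sequential hot decks, including weighted ones, are classical (Cox, 1980). So is selecting donors in proportion to their weighted odds of nonresponse (Haziza and Rao, 2006). The following rule combines these ideas with the order above.

**Algorithm 2: ordered hot deck**

- Arrange the units on a circle in the order of Algorithm 1.
- Independently, declare each respondent $i$ *open* with probability $d_i(1-\theta_i)/(F\theta_i)$.
- Give each nonrespondent the next open respondent as its donor. If no respondent is open, use the nearest respondent.

The odds of nonresponse need only be known up to a common factor. In the uniform case every respondent is open, and $\theta$ need not be known.

### 4.4 Selection of the donors for a given $k$

When $k$ is fixed in advance, a second method gives the exact dependence on $Q$ in the uniform case. Each unit receives a list of neighbors, and the lists form a partial Latin rectangle.

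**Algorithm 3: Latin lists**

- Form the bipartite graph on two copies of $S$ whose edges are the pairs $(j,i)$ with $i\in\mathrm{near}_k(j)$.
- For $m=1,\ldots,k$, find a maximum matching $\sigma_m$ and remove its edges. Write $\sigma_m(j)=i$ if it contains $(j,i)$.
- Give nonrespondent $j$ the first respondent among $\sigma_1(j),\ldots,\sigma_k(j)$, skipping undefined entries. If there is none, use the nearest respondent.

This hot deck is $k$-local and deterministic, and it does not use $\theta$.

## 5 Properties of the imputed total estimator

### 5.1 Response model and neighborhood principle

Let $M=\{F(F+D)\}^{1/2}$. Let $\nu=\sum_id_i(1-\theta_i)/F$ be the expected number of open respondents.

**Property 3.** *Suppose that Algorithm 2 is run with the true response probabilities. For every sample, all weights and every $y\in[0,1]^n$:*

1. *$|\mathrm E(\widehat Y_I-\widehat Y)|\le F\nu e^{1-\nu}$. In the uniform case, $\mathrm E(\widehat Y_I\mid n_r)=\widehat Y$ whenever $n_r\ge1$.*
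2. *$\mathrm{RMSE}\le3M\sqrt n$.*
3. *For every $k\le n$, $\ \mathrm E(H_k)\le FC^Qn/k$ and $\{\mathrm E(H_k^2)\}^{1/2}\le\sqrt2\,MC^Qn/k$.*

The first two bounds do not involve $Q$. By Property 1, for fixed $Q$ and $\theta$, no unbiased hot deck improves the order $n/k$ in the third. Summing over $k$ gives a further consequence in the uniform case: the average rank of the donors of the best unbiased hot deck is of order $\log n$ in the worst case.

Replacing each donor outside $\mathrm{knn}(j)$ by the nearest respondent changes $\widehat Y_I$ by at most $H_k$. Suppose that $Q$ is fixed, that $D=O(N/n)$, and that the $\theta_i$ are bounded away from zero. The resulting $k$-local hot deck then has
$$
\mathrm{RMSE}/N=O(n^{-1/2}+k^{-1}).
$$
Neither the linear model nor assumptions (A5)–(A7) of Hasler and Tillé (2015) are needed.

### 5.2 Optimal rate and choice of $k$

Define the minimax error
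$$
\mathcal R=\sup_{\text{samples}}\ \inf_{k\text{-local hot decks}}\ \sup_{y\in[0,1]^n}\ \mathrm{RMSE}/n .
$$

**Property 4.** *In the uniform case with $k<n$, Algorithm 3 satisfies, for every sample and every $y\in[0,1]^n$,*
$$
|\mathrm E(\widehat Y_I-\widehat Y)|\le Fn\frac{\tau}{k+\tau},\qquad \mathrm{RMSE}\le Fn\frac{\tau}{k+\tau}+\sqrt{10Fn}.
$$
*If $26(k+\tau)\le\theta n$, then*
$$
\max\left\{\frac{1-\theta}{208}\cdot\frac{\tau}{k+\tau},\ \frac12\sqrt{\frac{1-\theta}{n}}\right\}\ \le\ \mathcal R\ \le\ F\frac{\tau}{k+\tau}+\sqrt{\frac{10F}{n}} .
$$

In this range and for fixed $\theta$, the response model can guarantee consistency if and only if $k/\tau_Q\to\infty$. It can guarantee the rate $n^{-1/2}$ if and only if $k$ is at least of order $\tau_Q\sqrt n$. A small $k$, which the neighborhood principle favors, thus gives up the worst-case protection of the response model.

**Remark 2.** The constant in the bias bound is almost exact at high response rates. In the sample of Remark 1, let $y$ be the indicator of the cores. If exactly one unit is missing, every $k$-local method has error 1 when it is an outer point, and error 0 otherwise. As $\theta\to1$ with $n$ fixed, the bias per expected nonrespondent therefore tends to $\tau/(k+\tau+1)$, while the upper bound tends to $\tau/(k+\tau)$. For $k=20$ and $Q=3$, values used in the simulation of Hasler and Tillé, these worst-case figures are $12/33$ and $12/32$.

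### 5.3 Linear model

Unbiasedness under the linear model rests on equation (3), which can be restored after Algorithm 2. When $S_m$ is not empty, put
$$
\Delta=\widehat X_I-\widehat X,\qquad \widehat N_m=\sum_{j\in S_m}d_j,\qquad \bar x_m=\sum_{j\in S_m}d_jx_j/\widehat N_m .
$$
Find the smallest $\eta\in[0,1]$ for which some probability vector $(q_i)_{i\in S_r}$ satisfies
$$
(1-\eta)\Delta+\eta\widehat N_m\Big(\sum_iq_ix_i-\bar x_m\Big)=0. \tag{4}
$$
With probability $\eta$, redraw each recipient's donor from $(q_i)$. If there is no such $\eta$, keep the donors.

**Property 5.** *This method satisfies (3) whenever some hot deck can. Suppose further that $Q$ is fixed, $x_i\in[0,1]^Q$, $D=O(N/n)$, and the $\theta_i$ are known and bounded away from zero. Suppose also that, with probability tending to one, the convex hull of the respondents' vectors contains $B(\bar x_m,\kappa)$ for a fixed $\kappa>0$. Then, for any sequence $k\le n$,*
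$$
(\widehat Y_I-\widehat Y)/N=O_p(n^{-1/2}),\qquad H_k/N=O_p(k^{-1}+n^{-1/2}).
$$

## 6 Conclusion

With equal weights and a fixed uniform response rate, restricting donors to the $k$ nearest respondents costs a worst-case bias of order $\tau_Q/(k+\tau_Q)$, in the range of Property 4. No calibration can remove this cost, and Latin lists attain it. For fixed $Q$, one sort order attains the same trade-off for all $k$.

These are worst-case statements, and regular populations may behave much better. The effect of estimating unequal response probabilities has not been studied. The constant $C$ obtained below is large, so the Proposition is mainly of theoretical value. Whether $C^Q$ can be replaced by a constant multiple of $\tau_Q$ remains open.

## Appendix

## Proofs of the properties

### Proof of Property 1

Choose unit vectors $e_1,\ldots,e_\tau$ and $0<\varepsilon\le1/10$ such that $\|e_a-e_b\|\ge1+10\varepsilon$ for $a\ne b$. A *system* with center $c$ and radius $\gamma$ consists of a *core* in $B(c,\varepsilon\gamma)$ and of $\tau$ *groups* of $h$ units in the balls $B(c+\gamma e_a,\varepsilon\gamma)$. All other units must be farther than $10\gamma$ from $c$. The triangle inequality gives two facts.

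- A core unit is closer to every unit of its core than to any other unit.
- From a unit of a group, the nearest units are those of its group, then those of the core, and then all others.

*The sample.* Take $h=\lfloor1/\theta\rfloor$. A system of level 0 has a core of $s_0=\lceil10\tau/\theta\rceil$ units. The core of a system of level $\ell$ is the union of two sufficiently small systems of level $\ell-1$. The core size $s_\ell$ and the system size $t_\ell$ then satisfy
$$
s_\ell\ge10\cdot2^\ell\tau/\theta,\qquad t_\ell+\tau h=2^\ell(s_0+2\tau h)\le13\cdot2^\ell\tau/\theta .
$$
Assume that some $k$ is admissible, and let $L$ be the largest integer with $13\cdot2^L\tau/\theta\le n$. The sample is one system of level $L$, with the remaining units placed far away. Generic positions make the distances distinct.

At least $\tau\ge Q+1$ units remain. They can be placed so that the covariance matrix of the sample tends to the identity as the system shrinks. The two facts hold with a fixed relative margin, so they can also be ensured for the Mahalanobis distance.

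*The variable.* Given $k$, let $\ell\ge0$ be the smallest integer with $2^\ell\tau\ge k$. Then $2^\ell\tau\le2(k+\tau)$, so $\ell\le L$. The number of systems of level $\ell$ is
$$
2^{L-\ell}\ge\frac{\theta n}{52(k+\tau)}. \tag{5}
$$
Let $y$ be 1 on their cores and 0 elsewhere.

*The bound.* The quantity $\widehat Y_I-\widehat Y+H_k$ is the sum over the recipients of
$$
y_j^*-y_j+\mathbf 1\{j\text{ has a donor outside }\mathrm{knn}(j)\}.
$$
This term is nonnegative outside the cores. Consider one system of level $\ell$, whose core has $R$ respondents. If $R\ge k$, the two facts show that the term is nonnegative in the core, and at least 1 for each unit of a group with no respondent. If $R<k$, the term is at least $-1$ in the core. The expected contribution of the system is thus at least
$$
\tau h(1-\theta)^h\Pr(R\ge k)-s_\ell(1-\theta)\Pr\{\mathrm{Bin}(s_\ell-1,\theta)<k\}. \tag{6}
$$
The last probability is at most $\Pr(R\le k)$. Since $\mu=s_\ell\theta\ge10k$, Chernoff's bound gives $\Pr(R\le k)\le e^{-0.4\mu}\le e^{-4}$. Moreover, $\mu e^{-0.4\mu}\le10e^{-4}$.

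The function $t(1-t)^{h-1}$ increases on $[0,1/h]$, and $1/(h+1)<\theta\le1/h$. Hence $h\theta(1-\theta)^{h-1}\ge\{h/(h+1)\}^h\ge1/e$. As $\tau\ge2$, expression (6) is at least
$$
F\{\tau(1-e^{-4})/e-10e^{-4}\}\ge F\tau/4 .
$$
Multiplying by (5) gives (1). ∎

### Proof of Property 2

Place systems of radius 1 at the points $20,40,\ldots$ of the line, with $\varepsilon=1/(10n)$. Each has a core of $\lceil2k/\theta\rceil$ units and two groups of $h=\lceil k/(2\theta)\rceil$ units. Use as many systems as possible and add the leftover units to one core. There are $(1+o(1))\theta n/(3k)$ systems. Let $y$ be the indicator of the cores.

Suppose that a core has at least $k$ respondents, and that its left and right groups have $R_-$ and $R_+$. Recipients in the core contribute no error. A recipient in the left group has $(k-R_-)_+$ core units among its neighbors. If $\lambda\ge0$, it draws one of them with probability at least $(1-R_-/k)_+$. If $\lambda\le0$, the same holds on the right. Whatever $\lambda$ is, the system contributes at least
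$$
\min_\pm\ (h-R_\pm)(1-R_\pm/k)_+
$$
to $\mathrm E_I(\widehat Y_I-\widehat Y)$. Divided by $k$, this quantity is bounded and tends in probability to $(1-\theta)/(4\theta)$. The core has fewer than $k$ respondents with probability $o(1)$, and the contribution is then at least $-O(k)$. Summing the expectations over the systems gives the first claim.

Now let $k/\log n\to\infty$. By Chernoff's bound and a union bound, with probability tending to one every core has at least $k$ respondents, and every group has a nonrespondent and between 1 and $k-1$ respondents. On this event, let $\lambda\to+\infty$. The limiting displacement $x_j^*-x_j$ is at least $1-2\varepsilon$ in the left groups and at least $-2\varepsilon$ elsewhere. So $\mathrm E_I(\widehat X_I)-\widehat X$ has a positive limit. By symmetry it has a negative limit as $\lambda\to-\infty$, and by continuity it has a zero. ∎

### Proof of Property 3

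Number the units in the order of Algorithm 1. Let $o_i$ indicate that $i$ is an open respondent, and put $p_i=\mathrm E(o_i)=d_i(1-\theta_i)/F$.

*Part 1.* The expected weight of the recipients whose next open respondent is $i$ equals
$$
p_i\sum_{j\ne i}Fp_j\prod_{l\text{ between }j\text{ and }i}(1-p_l)=Fp_i\Big\{1-\prod_{l\ne i}(1-p_l)\Big\},
$$
where "between" refers to the open arc from $j$ forward to $i$. The expected weight lost through the nonresponse of $i$ is $Fp_i$. The total shortfall is therefore
$$
\beta=F\sum_ip_i\prod_{l\ne i}(1-p_l).
$$
This is also the expected weight of the recipients that find no open respondent. The bias thus lies in $[-\beta,\beta]$, and $\beta\le F\nu e^{1-\nu}$.

In the uniform case, the law of $S_r$ given $n_r\ge1$ is invariant under rotations of the circle. All values $y_i$ then have the same expected coefficient in $\widehat Y_I$. The coefficients sum to $n$, so each has expectation 1.

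*Part 2.* Define $G_1=0$ and $G_{i+1}=(1-o_i)G_i+d_i(1-r_i)$. Thus $G_{i+1}$ is the weight of the nonrespondents $j\le i$ with no open unit among $j+1,\ldots,i$. Since $(1-o_i)(1-r_i)=1-r_i$,
$$
\mathrm E G_{i+1}=(1-p_i)\mathrm EG_i+p_iF,\qquad \mathrm EG_{i+1}^2=(1-p_i)\mathrm EG_i^2+p_iF(2\mathrm EG_i+d_i).
$$
By induction,
$$
\mathrm EG_i\le F,\qquad \mathrm EG_i^2\le F(2F+D)\le2M^2. \tag{7}
$$
The error can be written as
$$
\widehat Y_I-\widehat Y=\sum_iy_i\{o_iG_i-d_i(1-r_i)\}+A,
$$
where $A\in[0,G_{n+1}]$ comes from the recipients that pass the end of the file.

Define $g_n=0$ and $g_{i-1}=p_iy_i+(1-p_i)g_i$, so that $g_i\in[0,1]$. Add the telescoping sum $\sum_i(G_{i+1}g_i-G_ig_{i-1})=0$, and use $\sum_ip_i(y_i-g_i)=g_0$. This gives
$$
\widehat Y_I-\widehat Y=\sum_i(y_i-g_i)\,\xi_i+(A-Fg_0),\qquad \xi_i=d_i(r_i-\theta_i)+G_i(o_i-p_i).
$$
The $\xi_i$ are martingale differences. By (7),
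$$
\mathrm E\xi_i^2\le Fp_i\{D+2Fp_i+(2F+D)(1-p_i)\}\le2M^2 .
$$
Also $\mathrm E(A-Fg_0)^2\le\mathrm EG_{n+1}^2+F^2\le3M^2$. Hence $\mathrm{RMSE}\le M(\sqrt{2n}+\sqrt3)\le3M\sqrt n$.

*Part 3.* Cut the order into blocks as in the Proposition. A recipient $j$ followed by an open respondent in its own block has its donor in $\mathrm{knn}(j)$. Hence $H_k\le\sum_eG_{e+1}$, where $e$ runs over the last units of the blocks. The claims follow from (7) and Minkowski's inequality. ∎

### Proof of Property 4

The first step adapts the classical bound on the overlap of nearest neighbor balls (Stone, 1977; Miller et al., 1997).

**Lemma 1.** *Let $k<n$ and $m\ge1$. Let $I\subset S$ be such that $\mathrm{near}_k(j)$ contains at most $m-1$ members of $I$ for each $j\in I$. Then $\#I\le mn\tau/(k+\tau)$.*

*Proof.* Fix $i\notin I$ and let $J=\{j\in I:i\in\mathrm{near}_k(j)\}$. Select the member $j$ of $J$ farthest from $i$, delete $j$ and $J\cap\mathrm{near}_k(j)$, and repeat. Each step deletes at most $m$ units.

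If $l$ is selected after $j$, then $\|x_j-x_l\|>\|x_j-x_i\|>\|x_l-x_i\|$, so the angle at $x_i$ exceeds $60^\circ$. There are thus at most $\tau$ steps, and $\#J\le m\tau$.

Counting the pairs $(j,i)$ with $j\in I$ and $i\in\mathrm{near}_k(j)\setminus I$ gives $(k-m+1)\#I\le m\tau(n-\#I)$. The result follows because $k+1+m(\tau-1)\ge k+\tau$. ∎

*Size of the matchings.* Let $u_m=n-\#\sigma_m$. By König's theorem, the graph at step $m$ has a vertex cover of size $\#\sigma_m$. Let $I$ be the set of units with neither copy in this cover, so that $\#I\ge u_m$. Every original edge between two members of $I$ belongs to an earlier matching. Lemma 1 gives
$$
u_m\le mn\tau/(k+\tau). \tag{8}
$$
For $m>k$, let $\sigma_m$ be empty. Then (8) still holds, since $(k+1)\tau\ge k+\tau$.

*Bias.* Put $\sigma_0(j)=j$. For the analysis only, fill each undefined entry $\sigma_m(j)$ with its own fictitious unit. This unit has value $c\in\{0,1\}$ and responds independently with probability $\theta$. Let $\widetilde Y^c$ be the sum over $j\in S$ of the value of the first responding entry in the row $\sigma_0(j),\sigma_1(j),\ldots$. When that entry is a real unit, it supplies the value actually used for $j$. Hence
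$$
\widetilde Y^0\le\widehat Y_I\le\widetilde Y^1. \tag{9}
$$
The entries of a row are distinct, so the row stops in column $m$ with probability $\theta(1-\theta)^m$. Column $m$ contains each real unit once, except for $u_m$ of them that are replaced by fictitious units. Its total differs from $\widehat Y$ by at most $u_m$. By (8),
$$
|\mathrm E\widetilde Y^c-\widehat Y|\le\sum_{m\ge1}\theta(1-\theta)^mu_m\le Fn\frac{\tau}{k+\tau}=:b .
$$
Together with (9), this proves the bias bound.

*Variance.* Almost surely, $\widetilde Y^c$ depends only on the indicators in columns $0,\ldots,k$. Let $\nabla_l$ be its change when the indicator of unit $l$ is switched. The inequality of Efron and Stein (1981) gives
$$
\mathrm{Var}(\widetilde Y^c)\le\theta(1-\theta)\sum_l\mathrm E\nabla_l^2 .
$$
An entry in column $m$ affects its row only if the $m$ preceding entries do not respond, and then by at most 1. A real unit occurs at most once in each column, so
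$$
(\mathrm E\nabla_l^2)^{1/2}\le\sum_{m\ge0}(1-\theta)^{m/2}\le2/\theta .
$$
The fictitious units contribute at most $n/\theta$ to the sum. Hence $\mathrm{Var}(\widetilde Y^c)\le5Fn$. By (9), $|\widehat Y_I-\widehat Y|\le b+\max_c|\widetilde Y^c-\mathrm E\widetilde Y^c|$, which gives the RMSE bound.

*Lower bounds on $\mathcal R$.* The first is Property 1 with $H_k=0$. For the second, let the $y_i$ be independent fair Bernoulli variables. Given everything the hot deck uses, $\widehat Y$ has variance $(n-n_r)/4$. The mean square error averaged over $y$ is therefore at least $(1-\theta)n/4$. ∎

### Proof of Property 5

If some hot deck satisfies (3), then $\bar x_m$ lies in the convex hull of the respondents' vectors, and $\eta=1$ is feasible in (4). A smallest feasible $\eta$ exists by compactness, and (4) implies (3).

If $\Delta=0$, then $\eta=0$. Otherwise, when the hull contains $B(\bar x_m,\kappa)$, equation (4) is solved by
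$$
\sum_iq_ix_i=\bar x_m-\kappa\frac{\Delta}{\|\Delta\|},\qquad \eta=\frac{\|\Delta\|}{\|\Delta\|+\kappa\widehat N_m}.
$$
The conditional expected weight of the redrawn recipients is thus at most $\|\Delta\|/\kappa$. Property 3, applied to each coordinate of $x$, gives $\|\Delta\|=O_p(N/\sqrt n)$. By Markov's inequality the redrawn weight is $O_p(N/\sqrt n)$. It bounds the changes in both $\widehat Y_I$ and $H_k$, so the claims follow from Property 3. ∎

## Proof of the Proposition

The construction uses three standard devices. The sets $Z_k$ are built from density nets (Chan, Dinitz and Gupta, 2006). The children form a Whitney decomposition around the pivot. Lemma 3 is a form of the linear bound for well-separated pairs (Callahan and Kosaraju, 1995), proved here by farthest-point traversal (Gonzalez, 1985).

It suffices to treat the case where $k$ is a power of two, since rounding $k$ down costs a factor of 2. Fix such a $k$ and write $Z=Z_k$. The balls kept for $k'$ are disjoint and each contains at least $k'$ points. A ball that is rejected meets a kept ball of no larger radius. Therefore
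$$
\#Z\le2n/k,\qquad \mathrm{dist}(u,Z)\le2\rho_k(u)\quad\text{for all }u\in P. \tag{10}
$$

Say that a dyadic cube $T$ *fits* a pair $(u,t)$ if
$$
|T|/100\le t\le100|T|\quad\text{and}\quad\|u-c_T\|\le100|T| .
$$
A cube of diameter 1 has volume $Q^{-Q/2}$, and the unit ball has volume at most $(2\pi e/Q)^{Q/2}$. At most 14 diameters are possible for a given $t$. So at most $\Gamma=14(101\sqrt{2\pi e})^Q$ cubes fit a given pair.

**Lemma 2.** *A cube $W$ with pivot $z$ has at most $\Gamma$ threads. Let $V$ and $V'$ be children in one thread, with diameters $a>b$, and let $x\in V$ and $x'\in V'$. Then $\|x-x'\|\le11a$, and*
$$
b\le\|u-z\|\le22a\qquad\text{for all }u\in B(x,\|x-x'\|).
$$

*Proof.* The dyadic parent of a child $V$ fails the inequality that defines children, and its center is at distance $|V|/2$ from $c_V$. Hence
$$
5|V|<\|c_V-z\|\le10.5|V|. \tag{11}
$$
A type $v$ is thus a point of $Q^{-1/2}\mathbb Z^Q$ with $4.5<\|v\|\le11$. The same comparison of volumes shows that there are at most $\Gamma-1$ types.

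Write $x-z=a(v+\zeta)$ and $x'-z=b(v+\zeta')$, where $\|\zeta\|\le1$ and $\|\zeta'\|\le1$. Then $x-x'=(1-b/a)(x-z)+b(\zeta-\zeta')$, so
$$
\|x-x'\|\le\|x-z\|-b(\|v\|-1)+2b\le\|x-z\|-b .
$$
By (11), $\|x-z\|\le11a$. The triangle inequality gives the remaining claims. ∎

Call a dyadic cube $T$ *critical* if $B(c_T,40|T|)$ contains two points of $Z$ at distance at least $|T|/16$ from each other.

**Lemma 3.** *There are at most $2\Gamma n/k$ critical cubes.*

*Proof.* List $Z$ as $w_1,w_2,\ldots$, where each $w_s$ with $s\ge2$ is a point farthest from the set of its predecessors. Its distance $\delta_s$ to that set is nonincreasing in $s$.

Let $T$ be critical. The point $w_1$ and the points with $\delta_s>|T|/40$ form an initial segment, and every point of $Z$ is within $|T|/40$ of this segment. The two points that make $T$ critical are therefore within $|T|/40$ of two distinct members of the segment. The later of these members, $w_s$, satisfies
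$$
|T|/40<\delta_s\le81|T|,\qquad \|w_s-c_T\|\le41|T| .
$$
So $T$ fits $(w_s,\delta_s)$. By (10), there are at most $2n/k$ such pairs. ∎

*Proof of the Proposition.* Call an ordered pair $(x,x')$ *far* if $B(x,\|x-x'\|)$ contains at least $k$ points of $P$. Scan the order, and start a new block at $x'$ whenever some $x$ in the current block makes $(x,x')$ far. Record one such pair at each cut.

No block contains a far pair in forward order, so the blocks have the required property. A *gap* is the place between two consecutive points of the order. No gap is spanned by two recorded pairs. It remains to count these pairs.

For a recorded pair $(x,x')$, let $W$ be the last cube of the recursion that contains both points, and let $z$ be its pivot. Since $\rho_k(x)\le|W|$, (10) shows that $B(c_W,3|W|)$ meets $Z$. The pivot is the most senior point of this ball, so $z\in Z$.

*Case 1: the points lie in different threads of $W$.* The pair spans a gap between two threads, so each $W$ accounts for at most $\Gamma$ pairs.

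Suppose that $W$ is a child of a cube $W^+$ with pivot $z^+$. Since $B(c_W,3|W|)\subset B(c_{W^+},3|W^+|)$, the point $z^+$ is at least as senior as $z$, and so $z^+\in Z$. By (11), $\|z^+-c_W\|\le10.5|W|$ and $\|z^+-z\|>2|W|$. Hence $W$ is critical, unless it is the initial cube. By Lemma 3, Case 1 covers at most $\Gamma(1+2\Gamma n/k)$ pairs.

*Case 2: the points lie in children $V$ and $V'$ of one thread, with diameters $a>b$.* Let $\mathcal T$ be the set of dyadic cubes that contain $V'$ and have diameters $2b,4b,\ldots,a$. They lie in $W$ and strictly contain a child. By maximality of the child,
$$
\|c_T-z\|\le5|T|\qquad\text{for }T\in\mathcal T. \tag{12}
$$
For every $t\in[b/4,22a]$, some $T\in\mathcal T$ satisfies
$$
|T|/8\le t\le22|T|. \tag{13}
$$

A given dyadic cube $T$ belongs to $\mathcal T$ for at most $\Gamma$ recorded pairs. Indeed, $T$ determines $W$ as the smallest cube of the recursion that contains it. Within one thread of $W$, all pairs with $a\ge|T|>b$ span the same gap, namely the one where the diameters drop below $|T|$.

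Put $P'=P\cap B(x,\|x-x'\|)$, which has at least $k$ points. There are two subcases.

*(a) Some $u\in P'$ has $\rho_k(u)<\|u-z\|/4$.* Put $t=\|u-z\|$, which lies in $[b,22a]$ by Lemma 2. By (10), some $z'\in Z$ satisfies $t/2\le\|z'-z\|\le3t/2$. Choose $T$ by (13). Then $\|z'-z\|\ge|T|/16$, and (12) places both $z$ and $z'$ within $38|T|$ of $c_T$. Hence $\mathcal T$ contains a critical cube. This subcase covers at most $2\Gamma^2n/k$ pairs.

*(b) Every $u\in P'$ has $\rho_k(u)\ge\|u-z\|/4$.* Lemma 2 gives $\rho_k(u)\ge b/4$. It also gives $\rho_k(u)\le22a$, because $P'$ has diameter at most $22a$. Choose $T$ by (13) with $t=\rho_k(u)$. By (12),
$$
\|u-c_T\|\le4\rho_k(u)+5|T|\le93|T| ,
$$
so $T$ fits $(u,\rho_k(u))$. The recorded pair thus yields at least $k$ couples $(u,T)$ in which $T\in\mathcal T$ fits $(u,\rho_k(u))$. There are at most $\Gamma n$ fitting couples in all, and each arises from at most $\Gamma$ recorded pairs. This subcase covers at most $\Gamma^2n/k$ pairs.

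The number of blocks is therefore at most $1+\Gamma+5\Gamma^2n/k\le7\Gamma^2n/k$. For general $k$ it is at most $14\Gamma^2n/k$, which is at most $C^Qn/k$ for an absolute constant $C$. ∎
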